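\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\step}[1]{\smallskip\noindent\textit{Step #1.}}
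\DeclareMathOperator{\diag}{diag}

\title[Mean-field stopping games without complementarity]{Strong Equilibria and Comparative Statics without Complementarity for a Class of Mean-Field Games of Optimal Stopping with Arbitrary Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider mean-field games of optimal stopping in continuous time, in which agents interact through the mass of those who have not yet stopped. The common noise is an arbitrary filtration observed by all. The private state is scalar, with a light-tailed initial density and conditionally Gaussian increments. The interaction enters the running reward either additively or multiplied by an exponential of the state. Under monotonicity and convexity conditions in the state, we prove that strong, non-randomized equilibria exist and form a complete lattice, whose extremal elements increase when the interaction function is raised. That function is continuous in the mass, but need not be monotone. If it is non-increasing, the equilibrium is unique, even in cases where Lasry--Lions monotonicity fails. The results cover market entry and exit with geometric Brownian productivity. We also show that the comparative statics fail without convexity.
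\end{abstract}

\maketitle

\noindent\textbf{Keywords}: mean-field game of optimal stopping, common noise, strong equilibrium, comparative statics, total positivity, entry and exit

\smallskip
\noindent\textbf{AMS subject classification}: 91A16, 60G40, 91A55, 60E15

\section{Introduction}

Mean-field games, which go back to \cite{HMC} and \cite{LL}, describe a continuum of small agents, each reacting to the distribution of the others' choices. When the choice is a stopping time, they model market entry, market exit and bank runs. If a shock hits all agents at once, that distribution is random, and an equilibrium is called strong when it is a function of the common shock. Strong equilibria are hard to construct, because spaces of random measures have few compact subsets. The general existence results of \cite{CDL16} and \cite{CDL17} give weak equilibria only.

Ferrari and Pajola \cite{FP}, building on He, Tan and Zou \cite{HTZ}, treat two situations. In the first, the common noise is generated by a countable partition, and they obtain a strong equilibrium in randomized stopping times. In the second, the common noise is arbitrary but the game has strategic complementarities: an agent gains from waiting when the others wait. Tarski's theorem then applies, and they show that extremal equilibria move monotonically with the rewards. A competitive industry with Brownian demand shocks belongs to neither situation, since each surviving firm lowers the profits of the others.

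In this paper we remove both restrictions for a class of games that contains standard models of entry and exit. An agent has the state $X_t=\xi+\int_0^t\sigma\,dW$. Until she stops, she earns at the rate
\[
e^{\gamma X_t}\big(k(t,X_t)+p(t,Q_t)\big),
\]
where $Q_t$ is the fraction of agents still in the game. The coefficients $\sigma,k,p$ may depend on the whole past of the common noise, which is observed, independent of $(\xi,W)$, and otherwise arbitrary. We assume that $\xi$ has a light-tailed density, and we impose monotonicity and convexity conditions in the state. For $\gamma=0$ these hold if $k$ is convex with positive slope. The function $p$ is only required to be continuous in $Q_t$, so it may combine congestion and network effects.

Our main result, Theorem \ref{thm:main}, is that such a game has strong equilibria in ordinary stopping times, that they form a complete lattice, and that the extremal ones increase with $p$. If $p$ is non-increasing, the equilibrium is unique. For $\gamma\neq0$ such games are in general not monotone in the sense of Lasry and Lions, so uniqueness does not follow from the usual argument, even without common noise. Corollary \ref{cor:market} treats firms with geometric Brownian productivity and a fixed cost. There, raising a downward-sloping demand curve enlarges the industry at almost every date and in almost every scenario.

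The best-response map of these games does not preserve the order, and the proof works instead with its inverse. On a finite tree, we ask which prices $p$ make the agents produce a prescribed survival curve. The Jacobian of this map is the product of a backward and a forward triangular operator. Using total positivity of the Gaussian kernel, we show that the product has non-positive off-diagonal entries (Proposition \ref{prop:Z}). In words, keeping more agents at one node lowers the price needed at the earlier and later nodes. This gives a maximum principle for non-increasing $p$, and an $L^1$ estimate whose constant does not depend on the tree. The estimate replaces compactness in the passage to an arbitrary filtration. A general $p$ is then handled by solving for its decreasing part and applying Tarski's theorem to its increasing part.

Our class is narrower than that of \cite{FP}, where the rewards are general random functions and include a terminal payoff. Some restriction is unavoidable. Theorem \ref{thm:sharp} shows that every smooth increasing non-convex function of the state (with positive slope and exponential growth) leads to games with unique equilibria in which the comparative statics fail.

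Among earlier works, strong equilibria under complementarity appear in \cite{CDL17}, \cite{DFFN} and \cite{HTZ}, and an explicitly solvable model in \cite{Nutz}. Games without common noise are studied in \cite{Bertucci}, \cite{BDT} and \cite{CDD}; the last of these obtains uniqueness under Lasry--Lions monotonicity and extremal equilibria under order assumptions. Games of attrition type with common noise are solved in \cite{DLT}, in discrete time and with finitely many scenarios. For $\gamma=0$ and non-increasing $p$, existence and uniqueness alone follow from the classical device of maximizing a concave surplus. In economics, comparative statics without complementarity are known for stationary equilibria \cite{Hop,AJ}, where the aggregate is a number rather than a process. Aggregate shocks are treated in \cite{Leahy} for identical firms, and in \cite{BB} for a discrete-time industry with productivity shocks.

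Several of our tools are borrowed. Prices that implement threshold rules were introduced by Kruse and Strack \cite{KS15,KS19}. The recursion for tail functions in Lemma \ref{lem:disp} is familiar from the inverse first-passage problem \cite{EJ}, and the likelihood-ratio arguments are those of \cite{Karlin}. Proposition \ref{prop:Z} was suggested by Vigon's theorem \cite{Vigon} that two Wiener--Hopf factors with decreasing L\'evy densities multiply to a L\'evy exponent. The splitting of $p$ is Godunov's numerical flux (see \cite{Osher}), and the backward quantization in the Appendix follows an idea used in \cite{BBP}.

Section \ref{sec:form} formulates the game. Section \ref{sec:dec} deals with non-increasing interactions, and Section \ref{sec:gen} with general ones. Two auxiliary lemmas are proved in Appendix \ref{app}.

\section{Formulation of the problem}\label{sec:form}

\subsection{Preliminaries and notation}
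Fix $T\in(0,+\infty]$ and $\rho>0$. The common noise is a probability space $(\Omega^0,\G,\pr^0)$ with an arbitrary filtration $\mathbb G=(\G_t)$. The idiosyncratic noise is the canonical pair $(\xi,W)$ on $\R\times C([0,\infty))$, where $W$ is a Brownian motion independent of $\xi$. Its natural filtration is $(\Hc_t)$. We work on the product space $(\Omega,\pr)$, with the usual augmentation $\mathbb F$ of $(\G_t\otimes\Hc_t)$. The set of $\mathbb F$-stopping times with values in $[0,T]$ is $\mathcal S$.

An $\mathbb F$-predictable process is indistinguishable from a $(\G_t\otimes\Hc_t)$-predictable one, and we always use such a version. Conditioning it on $\G$ amounts to integrating out $(\xi,W)$, and gives a $\mathbb G$-predictable process.

Let $\lambda:=e^{-\rho t}dt\otimes\pr$ on $(0,T)\times\Omega$, and let $\norm\cdot$ be the norm of $L^1(\lambda)$. Processes that agree $\lambda$-a.e.\ are identified. The set $\Q$ of $\mathbb G$-predictable processes with values in $[0,1]$ is a complete lattice, by the existence of essential suprema. For random probability measures on $[0,T]$, we write $m^1\geq_p m^2$ if, almost surely, $m^1((t,T])\ge m^2((t,T])$ for all $t$. By right-continuity, it is enough that this holds $\lambda$-a.e.

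We use Tarski's theorem \cite{Tarski} in the following form. The fixed points of an order-preserving map $\Gamma$ of a complete lattice form a non-empty complete lattice. The largest is $\sup\{Q:Q\le\Gamma Q\}$ and the smallest is $\inf\{Q:Q\ge\Gamma Q\}$.

\subsection{The mean-field game of optimal stopping}
The state of the representative agent is $X_t:=\xi+\int_0^t\sigma_r\,dW_r$. The following is assumed throughout.

\begin{assumption}\label{ass}
The variable $\xi$ has a density $f$ with $\sup_xe^{a|x|}f(x)<\infty$ for every $a>0$. The process $\sigma\ge0$ is $\mathbb G$-predictable, and bounded by a constant on each bounded time interval.
\end{assumption}

Fix constants $\gamma\in\R$ and $\theta\ge0$, and let $\gamma^+:=\max(\gamma,0)$. We consider rewards
\begin{equation}\label{eq:h}
h(t,x,q)=e^{\gamma x}\big(k(t,x)+p(t,q)\big),\qquad x\in\R,\ q\in[0,1],
\end{equation}
where $k(\cdot,x)$ and $p(\cdot,q)$ are $\mathbb G$-predictable. For any function of $x$, a hat denotes multiplication by $e^{-\gamma^+x}$.

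\begin{definition}\label{def:adm}
A reward \eqref{eq:h} is \textbf{admissible} if $k$ is $C^1$ in $x$, $p$ is continuous in $q$, and:
\begin{enumerate}
\item[(i)] $|k|+|\partial_xk|\le K_te^{a|x|}$ and $|p|\le K_t$, for a constant $a>0$ and a $\mathbb G$-predictable $K$ with $\E\int_0^{T'}K_t\,dt<\infty$ for all finite $T'\le T$;
\item[(ii)] $\sup_q|h(t,X_t,q)|$ belongs to $L^1(\lambda)$;
\item[(iii)] $\partial_x\hat h>0$;
\item[(iv)] $\partial_x\hat h+\theta\hat h$ is non-negative and non-decreasing in $x$.
\end{enumerate}
We write $h^1\geq_*h^2$ if $e^{-\gamma x}(h^1-h^2)$ is non-negative and non-decreasing in $x$. In particular, this holds if $k^1=k^2$ and $p^1\ge p^2$.
\end{definition}

\begin{remark}
For $\gamma=\theta=0$, conditions (iii) and (iv) say that $k$ is convex with positive slope, and they do not involve $p$. They are unaffected by increasing affine changes of $x$ that depend on the common noise. Ornstein--Uhlenbeck states with additive common shocks are therefore included. For $\gamma=\theta=1$, the conditions hold for $h=e^xp(t,q)-\kappa_t$ with $p\ge0$ and $\kappa>0$.
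\end{remark}

\begin{definition}\label{def:eq}
A pair $(m,\tau)$ is a \textbf{strong mean-field equilibrium} if $m=\mathcal L(\tau\,|\,\G)$ and $\tau$ maximizes
\[
\E\int_0^{\tau'}e^{-\rho t}\,h\big(t,X_t,m((t,T])\big)\,dt\qquad\text{over }\tau'\in\mathcal S.
\]
\end{definition}

This is the notion of \cite{FP}, with no terminal reward. It is convenient to describe strategies by survival processes. Let $\K$ be the convex set of $\mathbb F$-predictable $[0,1]$-valued processes with a.s.\ non-increasing paths. A stopping time $\tau$ corresponds to $s_t=\one_{t\le\tau}$, and a randomized stopping time $\tilde\tau$ to $s_t=\int_0^1\one_{t\le\tilde\tau(\cdot,v)}dv$. For $s\in\K$ and $Q\in\Q$, define the aggregate, the payoff and the regret by
\[
Q^s_t:=\E[s_t\,|\,\G],\qquad J(s,Q):=\int h(t,X_t,Q_t)\,s_t\,d\lambda,\qquad \Reg(s,Q):=\sup_{s'\in\K}J(s',Q)-J(s,Q).
\]
Uniform continuity in $q$ and dominated convergence show that, if $\norm{Q^n-\bar Q^n}\to0$, then
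\begin{equation}\label{eq:cont}
\sup_{s\in\K}|\Reg(s,Q^n)-\Reg(s,\bar Q^n)|\le\norm{h(\cdot,X,Q^n)-h(\cdot,X,\bar Q^n)}\to0.
\end{equation}

\begin{lemma}\label{lem:br}
Let $h$ satisfy Definition \ref{def:adm}, except possibly (iv).
\begin{enumerate}
\item[(i)] If $\Reg(s^n,Q^n)\to0$ and $\Reg(\tilde s^n,Q^n)\to0$, then $\norm{s^n-\tilde s^n}\to0$.
\item[(ii)] For each $Q\in\Q$, the functional $J(\cdot,Q)$ has exactly one maximizer in $\K$. It is of the form $\one_{t\le\tau}$ with $\tau\in\mathcal S$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app}. By (ii), strong equilibria correspond to the $s\in\K$ with $\Reg(s,Q^s)=0$, and $m$ determines $\tau$. It also follows that the strong randomized equilibria of \cite{FP} involve no actual randomization in our setting.

\section{Existence, uniqueness and comparison under a non-increasing interaction}\label{sec:dec}

\subsection{The game on a finite tree}
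Let $\Nc$ be a finite rooted forest. We write $v^-$ for the parent of $v$, and $u\prec v$ if $u$ is a strict ancestor of $v$. Each node has a probability $P_u>0$, which is the sum of those of its children unless $u$ is a leaf. Along a branch, $X_v-X_{v^-}$ is an independent centered Gaussian variable with density $g_v$, where $X_{v^-}:=\xi$ if $v$ is a root.

A \emph{family} is a collection $r=(r_u)_{u\in\Nc}$ of continuous functions of at most exponential growth. An agent at node $u$ sees $X_u$. She either stops, or collects $r_u(X_u)$ and moves to the child $v$ with probability $P_v/P_u$. On $\R^\Nc$ we use the inner product $\langle y,y'\rangle:=\sum_uP_uy_uy'_u$, and $*$ denotes the adjoint. Products, quotients and inequalities of vectors are componentwise.

A vector of thresholds $b\in\R^\Nc$ defines the rule
\[
s_v(b):=\one\{X_u>b_u\text{ for all }u\preceq v\}.
\]
Let $f_v$ be the density of $X_v$ on the event that the agent reaches $v$, and let $d_v:=f_v(b_v)>0$. Define, backwards from the leaves,
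\begin{equation}\label{eq:F}
F^r_u(x):=r_u(x)+\sum_{v:\,v^-=u}\frac{P_v}{P_u}\int_{b_v}^\infty g_v(y-x)F^r_v(y)\,dy,\qquad (Gr)_u:=F^r_u(b_u).
\end{equation}
Thus $(Gr)_u$ is the value of continuing for the marginal agent at $u$. The map $G$ is linear and positive. Conditioning on $X_u$ gives
\begin{equation}\label{eq:grad}
\frac{\partial}{\partial b_u}\sum_vP_v\,\E[r_v(X_v)s_v(b)]=-P_u\,d_u\,(Gr)_u .
\end{equation}
For $\alpha\in\R$, set $S^\alpha_v(b):=\E[e^{\alpha X_v}s_v(b)]$, so that $S:=S^0$ is the surviving mass. Let
\[
A^\alpha_{vu}:=\E\big[e^{\alpha X_v}\one\{X_w>b_w\text{ for }u\prec w\preceq v\}\,\big|\,X_u=b_u\big]\quad\text{if }u\preceq v,
\]
and $A^\alpha_{vu}:=0$ otherwise. This matrix is triangular with positive diagonal. Its inverse $B^\alpha$ also satisfies $B^\alpha_{vu}=0$ unless $u\preceq v$. With a dot for the derivative in a direction $\dot b$, we have
\begin{equation}\label{eq:A}
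\dot S^\alpha=-A^\alpha(d\,\dot b),\qquad G\big((\pi_ue^{\alpha x})_u\big)=(A^\alpha)^*\pi\quad\text{for }\pi\in\R^\Nc.
\end{equation}
Differentiation under the integral sign is justified, here and below, by the Gaussian kernels and Assumption \ref{ass}.

\begin{lemma}\label{lem:sc}
Let $r$ be a family such that every $e^{-\alpha x}r_u(x)$ is non-decreasing.
\begin{enumerate}
\item[(i)] If $Gr=0$, the rule $s(b)$ is optimal for $r$, and $(F^r_u)^+$ is the value function.
\item[(ii)] In any case, $\big((B^\alpha)^*Gr\big)_u\ge e^{-\alpha b_u}r_u(b_u)$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $e^{-\alpha x}F^r_v$ is non-decreasing for the children $v$ of $u$. Since $F^r_v(b_v)=0$, the integral in \eqref{eq:F} equals $\int g_v(y)(F^r_v)^+(x+y)\,dy$. This is non-negative, and non-decreasing after multiplication by $e^{-\alpha x}$. By backward induction all $e^{-\alpha x}F^r_u$ are non-decreasing, and \eqref{eq:F} is the Bellman equation. We also obtain $r_u(b_u)\le F^r_u(b_u)=0$.

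(ii) Put $\pi:=(B^\alpha)^*Gr$. By \eqref{eq:A}, the family $r_u-\pi_ue^{\alpha x}$ satisfies the hypotheses of (i). Hence it is non-positive at $b_u$.
\end{proof}

The next lemma describes what happens when more agents are kept at $u$ while the masses at all other nodes are held fixed. The later thresholds rise, by less and less as time passes.

\begin{lemma}\label{lem:disp}
Fix $\alpha\in\R$ and $u\in\Nc$, and put $\phi_v:=-B^\alpha_{vu}/d_v$. Then $0<\phi_v\le\phi_w$ whenever $u\prec w\preceq v$.
\end{lemma}

\begin{proof}
Take $\dot b=\phi$. By \eqref{eq:A}, $\dot S^\alpha_u=1$ and $\dot S^\alpha_v=0$ for $v\ne u$. Let $\tilde f_v:=e^{\alpha x}f_v$, $\tilde g_v:=e^{\alpha x}g_v$ and $U_v(x):=\int_x^\infty\tilde f_v$. Then $S^\alpha_v=U_v(b_v)$ and, with $w=v^-$,
\[
\tilde f_v(x)=\int_{b_w}^\infty\tilde g_v(x-y)\tilde f_w(y)\,dy,\qquad U_v(x)=\int_\R\tilde g_v(x-y)\,U_w(y\vee b_w)\,dy.
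\]
Differentiating the second identity gives
\[
\dot U_v(x)=\dot S^\alpha_w\int_{-\infty}^{b_w}\tilde g_v(x-y)\,dy+\int_{b_w}^\infty\tilde g_v(x-y)\,\dot U_w(y)\,dy.
\]
Put $R_v:=\dot U_v/\tilde f_v$. For $v\succ u$, the equation $\dot S^\alpha_v=0$ reads $\phi_v=R_v(b_v)$.

Let $v$ be a child of $u$. Since $\phi$ vanishes at the strict ancestors of $u$, we have $\dot U_u=0$, and so
\[
R_v(x)=\frac{\int_{-\infty}^{b_u}\tilde g_v(x-y)\,dy}{\int_{b_u}^\infty\tilde g_v(x-y)\tilde f_u(y)\,dy}.
\]
The ratio $\tilde g_v(x-y)/\tilde g_v(x-b_u)$ decreases in $x$ for $y<b_u$ and increases in $x$ for $y>b_u$. Hence $R_v$ is positive and decreasing.

Now let $w=v^-\succ u$. Then
\begin{equation}\label{eq:R}
R_v(x)=\frac{\int_{b_w}^\infty R_w(y)\,\tilde g_v(x-y)\tilde f_w(y)\,dy}{\int_{b_w}^\infty\tilde g_v(x-y)\tilde f_w(y)\,dy}.
\end{equation}
This is the mean of $R_w$ under a law on $(b_w,\infty)$ that increases with $x$ in the likelihood-ratio order. If $R_w$ is positive and non-increasing, then so is $R_v$, and $R_v\le R_w(b_w)$. The lemma follows by induction.
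\end{proof}

\begin{proposition}\label{prop:Z}
Let $r$ and its derivative $r'$ be families with $Gr=0$. Assume that $\hat r_u$ has positive derivative, and that $\partial_x\hat r_u+\theta\hat r_u$ is positive and non-decreasing, for all $u$. Define
\[
c:=G(r'),\qquad H:=(B^\gamma)^*\diag(c/d)\,B^0,\qquad z:=A^\gamma d>0.
\]
Then $c>0$, $H^*z>0$, and $H_{wu}\le0$ for $w\ne u$. Moreover, if $\Lambda\ge0$ is diagonal and $(H+\Lambda)y=e$, then
\begin{equation}\label{eq:kato}
\langle H^*z,y^-\rangle+\langle z,\Lambda y^-\rangle\le\langle z,e^-\rangle .
\end{equation}
In particular, $H+\Lambda$ is invertible, $e\ge0$ implies $y\ge0$, and $\langle z,\Lambda|y|\rangle\le\langle z,|e|\rangle$.
\end{proposition}

\begin{proof}
\step{a} Since $Gr=0$, adding a constant multiple of $r$ to $r'$ does not change $c$. Thus
\begin{equation}\label{eq:c}
c=G\big(e^{\gamma^+x}\partial_x\hat r\big)=G\big(e^{\gamma^+x}(\partial_x\hat r+\theta\hat r)\big).
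\end{equation}
The first expression shows that $c>0$. For $\beta\in\{0,\gamma\}$, the function $e^{(\gamma^+-\beta)x}(\partial_x\hat r_u+\theta\hat r_u)$ is positive and non-decreasing. Lemma \ref{lem:sc}(ii) therefore gives $(B^\beta)^*c>0$. In particular, $H^*z=(B^0)^*c>0$.

\step{b} We have $P_wH_{wu}=\sum_vP_v(c_v/d_v)B^\gamma_{vw}B^0_{vu}$, which vanishes unless $u$ and $w$ lie on one branch. To cover both orders of the two nodes, let $u\prec w$ and $\alpha,\beta\in\{0,\gamma\}$. Let $\phi$ be the vector of Lemma \ref{lem:disp} for $(\alpha,u)$. For $v\succ w$ we have $\phi_v\le\phi_w$, and $B^\beta_{vw}<0$ by the same lemma for $(\beta,w)$. Hence
\[
\sum_vP_v\frac{c_v}{d_v}B^\alpha_{vu}B^\beta_{vw}
=-\sum_{v\succeq w}P_vc_v\phi_vB^\beta_{vw}
\le-\phi_w\sum_{v\succeq w}P_vc_vB^\beta_{vw}
=-\phi_wP_w\big((B^\beta)^*c\big)_w<0 .
\]

\step{c} If $y_u\ge0$, then $((H+\Lambda)y^-)_u\le0$ by Step b. If $y_u<0$, then $((H+\Lambda)y^-)_u=(Hy^+)_u-e_u\le-e_u$. So $(H+\Lambda)y^-\le e^-$, and pairing with $z$ gives \eqref{eq:kato}. The last assertions follow from \eqref{eq:kato} applied to $y$ and to $-y$.
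\end{proof}

A \emph{tree game} is given by rewards $h_u(x,q)=e^{\gamma x}(k_u(x)+p_u(q))$, where $k$ and $k'$ are families and each $p_u$ is continuous and non-increasing. We call it \emph{regular} if, for all $u$ and $q$, the function $\hat h_u(\cdot,q)$ maps onto $\R$ and has positive derivative, and $\partial_x\hat h_u+\theta\hat h_u$ is positive and non-decreasing in $x$.

In a regular game, for each $q\in[0,1]^\Nc$ there is exactly one vector $b=b(q)$ such that the family $r_u=h_u(\cdot,q_u)$ satisfies $Gr=0$. Indeed, in the induction of Lemma \ref{lem:sc}(i), $\hat F^r_u$ is the sum of $\hat r_u$ and a non-negative non-decreasing function. It is therefore strictly increasing and has one zero. The same induction shows that this zero depends continuously on $q$. An \emph{equilibrium} of the tree game is a vector $b$ with $b=b(S(b))$.

\begin{proposition}\label{prop:tree}
Every regular tree game has exactly one equilibrium. Let $b^0,b^1$ be the equilibria of two regular games $h^0,h^1$ on the same tree.
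\begin{enumerate}
\item[(i)] If $h^1\geq_*h^0$, then $S(b^1)\ge S(b^0)$.
\item[(ii)] Suppose that $k^0=k^1$. Let $\ell\ge0$ be a family with $\ell_u(x)\le e^{\gamma^+x}\partial_x\hat h^j_u(x,q)$ for all $u,x,q$ and $j=0,1$. Then, with $C_0:=\sup_xe^{\gamma x}f(x)/\E[e^{\gamma\xi}]$,
\[
\sum_uP_u\,\E\big[\ell_u(X_u)\,|s_u(b^1)-s_u(b^0)|\big]\le2C_0\sum_uP_u\,\E[e^{\gamma X_u}]\sup_q|p^1_u(q)-p^0_u(q)|.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In Steps a and b we assume that all $p^j_u$ are $C^1$.

\step{a} For $\zeta\in[0,1]$, the game $h^\zeta:=(1-\zeta)h^0+\zeta h^1$ is regular. Its equilibria are the zeros of the $C^1$ map $\mathcal E(\zeta,b):=Gr$, where $r_u:=h^\zeta_u(\cdot,S_u(b))$. The zero set is compact, because $b(q)$ is continuous in $(\zeta,q)$.

We differentiate $\mathcal E$ at a zero. There all $F^r_v(b_v)$ vanish. Consequently, for fixed $r$, the derivatives of $F^r_u(x)$ with respect to the later thresholds vanish, and integration by parts in \eqref{eq:F} gives $\partial_xF^r_u=F^{r'}_u$. With $\Lambda:=\diag(-\partial_qp^\zeta_u(S_u))\ge0$, we obtain
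\begin{equation}\label{eq:dE}
\dot{\mathcal E}=c\,\dot b-(A^\gamma)^*\Lambda\dot S+\dot\zeta\,G\big((h^1-h^0)(\cdot,S)\big).
\end{equation}
Since $\dot b=-(B^0\dot S)/d$, this can be written as
\begin{equation}\label{eq:lin}
-(B^\gamma)^*\dot{\mathcal E}=(H+\Lambda)\dot S-\dot\zeta\,e,\qquad e:=(B^\gamma)^*G\big((h^1-h^0)(\cdot,S)\big).
\end{equation}
By Proposition \ref{prop:Z}, $\partial_b\mathcal E$ is invertible at every zero. By compactness and the implicit function theorem, the zero set is a finite union of disjoint $C^1$ graphs over $[0,1]$. Hence $h^0$ and $h^1$ have the same number of equilibria. The choice $h^0_u(x,q)=h^1_u(x,0)$ shows that this number is one.

Along the curve $b^\zeta$ of equilibria we have $(H+\Lambda)\dot S=e$. If $h^1\geq_*h^0$, then $e\ge0$ by Lemma \ref{lem:sc}(ii), and so $\dot S\ge0$. This proves (i).

\step{b} In case (ii), $e=p^1(S)-p^0(S)$, and \eqref{eq:dE} gives $c\,\dot b=(A^\gamma)^*(\Lambda\dot S-e)$. The entries of $A^\gamma$ are non-negative, and $G\ell\le c$ by \eqref{eq:c}. Thus
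\begin{equation}\label{eq:speed}
\langle d\,G\ell,|\dot b|\rangle\le\langle z,\Lambda|\dot S|+|e|\rangle\le2\langle z,|e|\rangle .
\end{equation}
Let $N(b):=\sum_uP_u\E[\ell_u(X_u)s_u(b)]$. For any thresholds $b,b'$,
\[
\sum_uP_u\,\E\big[\ell_u(X_u)|s_u(b)-s_u(b')|\big]\le N(b\wedge b')-N(b\vee b').
\]
Sum this over finer and finer partitions of the curve, and use \eqref{eq:grad}. The left-hand side in (ii) is then at most $\int_0^1\langle d\,G\ell,|\dot b|\rangle\,d\zeta$.

It remains to bound $z$. By \eqref{eq:A}, $z_v$ is the rate at which $S^\gamma_v$ falls when all thresholds are raised by the same amount $\eta$. Given the Gaussian increments, the agents lost are those whose $\xi$ lies in an interval of length $\eta$. Therefore
\[
z_v\le\sup_x\big(e^{\gamma x}f(x)\big)\,\E[e^{\gamma(X_v-\xi)}]=C_0\,\E[e^{\gamma X_v}].
\]
Together with \eqref{eq:speed}, this proves (ii).

\step{c} Let $p$ be merely continuous, and let $b,b'$ be equilibria. Each $p_u$ can be replaced by a non-increasing $C^1$ function, with values in the range of $p_u$, that agrees with it at $S_u(b)$ and $S_u(b')$. So $b=b'$ by Step a.

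Next, replace each $p_u$ by its Bernstein polynomials. These are non-increasing, take values in the range of $p_u$, and converge uniformly. The replacement preserves the hypotheses of (i) and (ii), and does not increase $\sup_q|p^1_u-p^0_u|$. The corresponding equilibria lie in the compact set $b([0,1]^\Nc)$, and their limit points are equilibria for $p$. Existence, (i) and (ii) follow in the limit.
\end{proof}

\begin{remark}
The thresholds themselves need not be ordered. Let $\Lambda$ be a large multiple of the identity, and raise $p$ at a single node $u$. Then $\dot S$ is nearly concentrated at $u$, and by Lemma \ref{lem:disp} the thresholds rise at all descendants of $u$. Some agents thus stop earlier. This is why we cannot compare stopping times pathwise, as is done in \cite{FP}.
\end{remark}

\subsection{Continuous time and arbitrary common noise}
A \emph{grid} consists of a finite horizon $T'\le T$, times $t_i=i2^{-n}T'$, and finite $\sigma$-algebras $\A_0\subseteq\dots\subseteq\A_{2^n-1}$ with $\A_i\subseteq\G_{t_i}$. Its \emph{cells} are the sets $(t_i,t_{i+1}]\times u$, where $u$ is a non-null atom of $\A_i$. The cells with $i\ge1$ form a forest, with $P_u=\pr(u)$.

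Let $\sigma^\sharp>0$ and $h^\sharp$ be a volatility and a reward that are constant in $(t,\omega)$ on each cell, with $h^\sharp=0$ for $t\notin(t_1,T']$. Put $X^\sharp_t:=\xi+\int_0^{t_i}\sigma^\sharp dW$ on $(t_i,t_{i+1}]$. We identify $h^\sharp$ with the tree game whose rewards are $h^\sharp\int_{t_i}^{t_{i+1}}e^{-\rho t}dt$. A threshold rule is identified with the element of $\K$ equal to $1$ up to $t_1$, to $s_u(b)$ on the cell $u$, and to $0$ after $T'$. Finally, set
\[
\ell(t,x):=\min_qe^{\gamma^+x}\partial_x\hat h(t,x,q)>0,
\]
and define $\ell^\sharp$ from $h^\sharp$ in the same way.

\begin{lemma}\label{lem:approx}
Let $\varepsilon>0$ and $Q^1,Q^2\in\Q$. Let $h^1,h^2$ be admissible and non-increasing in $q$. There are a grid, a volatility $\sigma^\sharp$ and regular tree games $h^{1\sharp},h^{2\sharp}$, with $h^{1\sharp}\geq_*h^{2\sharp}$ if $h^1\geq_*h^2$, such that for $h\in\{h^1,h^2\}$:
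\begin{enumerate}
\item[(i)] $\norm{\sup_q|h^\sharp(\cdot,X^\sharp,q)-h(\cdot,X,q)|}\le\varepsilon$ and $\norm{1\wedge|\ell^\sharp(\cdot,X^\sharp)-\ell(\cdot,X)|}\le\varepsilon$;
\item[(ii)] $Q^1$ and $Q^2$ are within $\varepsilon$ of elements of $\Q$ that are constant on each cell;
\item[(iii)] for every $Q\in\Q$ that is constant on each cell, the rule $s$ with thresholds $b(Q)$ satisfies $\Reg(s,Q)\le\varepsilon$ in the original game.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app}.

\begin{theorem}\label{thm:dec}
Let $h$ be admissible and non-increasing in $q$. Then there is exactly one strong mean-field equilibrium. Every sequence $s^n\in\K$ with $\Reg(s^n,Q^{s^n})\to0$ converges to it in $L^1(\lambda)$. If $h^1\geq_*h^2$ are two such rewards, their equilibria satisfy $m^1\geq_pm^2$.
\end{theorem}

\begin{proof}
\step{a} Let $s^n,\tilde s^n$ be two sequences with $\Reg(s^n,Q^{s^n})\to0$ and $\Reg(\tilde s^n,Q^{\tilde s^n})\to0$. We claim that $\norm{s^n-\tilde s^n}\to0$.

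Apply Lemma \ref{lem:approx} with $\varepsilon=1/n$ to $h$, $Q^{s^n}$ and $Q^{\tilde s^n}$. Let $s^{\sharp,n}$ be the equilibrium rule of the resulting tree game; we omit the index $n$ from its data. By symmetry, it suffices to prove that $\norm{s^n-s^{\sharp,n}}\to0$.

Choose $\bar Q^n$, constant on the cells, with $\norm{\bar Q^n-Q^{s^n}}\le1/n$. Let $\bar s^n$ be the rule with thresholds $b(\bar Q^n)$. Both $s^n$ and $\bar s^n$ have vanishing regret against $\bar Q^n$, by \eqref{eq:cont} and Lemma \ref{lem:approx}(iii). Lemma \ref{lem:br}(i) gives $\norm{s^n-\bar s^n}\to0$, and hence $\norm{\bar Q^n-Q^{\bar s^n}}\to0$.

At each node put $e_u:=p^\sharp_u(\bar Q^n_u)-p^\sharp_u(Q^{\bar s^n}_u)$. Let $\bar p_u$ be $p^\sharp_u+e_u$, truncated to the range of $p^\sharp_u$. Then $|\bar p_u-p^\sharp_u|\le|e_u|$ and $\bar p_u(Q^{\bar s^n}_u)=p^\sharp_u(\bar Q^n_u)$. So $\bar s^n$ is the equilibrium rule of the regular game with $\bar p$ in place of $p^\sharp$. Proposition \ref{prop:tree}(ii) yields
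\[
\int\ell^\sharp(t,X^\sharp_t)\,|\bar s^n_t-s^{\sharp,n}_t|\,d\lambda\le2C_0\norm{h^\sharp(\cdot,X^\sharp,\bar Q^n)-h^\sharp(\cdot,X^\sharp,Q^{\bar s^n})}.
\]
The right-hand side tends to zero by Lemma \ref{lem:approx}(i) and \eqref{eq:cont}. The weight on the left converges in measure to $\ell(t,X_t)>0$, and $\lambda$ is finite. Hence $\norm{\bar s^n-s^{\sharp,n}}\to0$, and the claim follows.

\step{b} Let now $s^n$ be the equilibrium rule of a tree game given by Lemma \ref{lem:approx} with $\varepsilon=1/n$. By part (iii) of that lemma, $\Reg(s^n,Q^{s^n})\le1/n$. Step a, applied to pairs of subsequences, shows that $(s^n)$ is Cauchy. Its limit $s$ belongs to $\K$, and $\Reg(s,Q^s)=0$ by \eqref{eq:cont} and dominated convergence. So $s$ is an equilibrium. Step a with $\tilde s^n=s$ gives uniqueness and the convergence statement.

\step{c} If $h^1\geq_*h^2$, approximate both games on the same grids. The aggregates of the tree equilibria are ordered by Proposition \ref{prop:tree}(i), and they converge by Step b.
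\end{proof}

\section{Existence and comparative statics without monotonicity of the interaction}\label{sec:gen}

\subsection{The lattice of strong equilibria}

\begin{theorem}\label{thm:main}
Let the common noise be arbitrary, let Assumption \ref{ass} hold, and let $h$ be admissible.
\begin{enumerate}
\item[(i)] Strong mean-field equilibria exist, and their conditional laws $m$ form a complete lattice for $\geq_p$. In particular, there are a smallest one $\underline m$ and a largest one $\overline m$.
\item[(ii)] If $h^1\geq_*h^2$ are admissible, for the same $\gamma$ and $\theta$, then $\underline m^1\geq_p\underline m^2$ and $\overline m^1\geq_p\overline m^2$.
\item[(iii)] If $p$ is non-increasing in $q$, the equilibrium is unique.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (iii) is contained in Theorem \ref{thm:dec}.

\step{a} For $\bar q,q\in[0,1]$, define
\[
\Phi(t,\bar q,q):=\begin{cases}\max_{[q,\bar q]}p(t,\cdot)&\text{if }q\le\bar q,\\ \min_{[\bar q,q]}p(t,\cdot)&\text{if }q\ge\bar q.\end{cases}
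\]
This function is continuous in $(\bar q,q)$, non-decreasing in $\bar q$ and non-increasing in $q$. It satisfies $\Phi(t,q,q)=p(t,q)$, and its values lie in the range of $p(t,\cdot)$. Hence, for each $Q\in\Q$, the reward
\[
h_Q(t,x,q):=e^{\gamma x}\big(k(t,x)+\Phi(t,Q_t,q)\big)
\]
is admissible and non-increasing in $q$. Let $\Gamma Q\in\Q$ be the aggregate of its unique equilibrium. If $Q\ge Q'$, then $h_Q\geq_*h_{Q'}$, and Theorem \ref{thm:dec} gives $\Gamma Q\ge\Gamma Q'$.

\step{b} We have $h_Q(t,x,Q_t)=h(t,x,Q_t)$. So a process $s$ with $Q^s=Q$ is an equilibrium for $h$ if and only if it is one for $h_Q$. By uniqueness for $h_Q$, the fixed points of $\Gamma$ are exactly the aggregates of the equilibria for $h$. Tarski's theorem gives (i).

\step{c} Let $h^1\geq_*h^2$. For each $(t,x)$, the inequality $k^1+p^1\ge k^2+p^2$ on $[0,1]$ passes to maxima and minima over intervals. Thus $h^1_Q\geq_*h^2_Q$, and so $\Gamma^1Q\ge\Gamma^2Q$ for every $Q$. The formulas for the extremal fixed points give (ii).
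\end{proof}

\begin{remark}
The proof uses no continuity of $\Gamma$. The reward may therefore depend, in addition, on the entire process $Q$, as long as it is admissible for each $Q$ and this dependence is order-preserving for $\geq_*$. Parts (i) and (ii) then hold with the same proof.
\end{remark}

Weak equilibria arise by enlarging the common filtration with randomness that is irrelevant to the rewards. Such an enlargement cannot take the game outside the interval between the extremal strong equilibria.

\begin{proposition}\label{prop:iter}
Let $h$ be admissible. The iterates $\Gamma^n1$ decrease to the aggregate of $\overline m$, and the iterates $\Gamma^n0$ increase to that of $\underline m$. Let $\mathbb G'\supseteq\mathbb G$ be a filtration on $(\Omega^0,\G)$ in which every $\mathbb G$-martingale remains a martingale. Then every equilibrium $m$ of the game with information $\mathbb G'$ satisfies $\overline m\geq_pm\geq_p\underline m$.
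\end{proposition}

\begin{proof}
The sequence $Q^n:=\Gamma^n1$ decreases to a limit $Q$ that dominates every fixed point. Let $s^n$ be the equilibrium for $h_{Q^n}$, so that $Q^{s^n}=Q^{n+1}$. Since $\Phi(t,Q^n_t,Q^{n+1}_t)\to p(t,Q_t)$ a.e., dominated convergence gives $\Reg(s^n,Q)\to0$. By Lemma \ref{lem:br}, $s^n$ converges to the best response to $Q$, whose aggregate is therefore $Q$. So $Q$ is the largest fixed point. The argument for $\Gamma^n0$ is symmetric.

Let $s'$ be a survival process for the larger filtration. By hypothesis, $\G'_t$ and $\G_\infty:=\bigvee_t\G_t$ are conditionally independent given $\G_t$. Hence $\E[s'_t\,|\,\G_\infty\otimes\Hc_\infty]$ defines an element of $\K$, with the same payoff as $s'$ for every $\mathbb F$-predictable reward process. It follows that, for $Q\in\Q$, the equilibrium for $h_Q$ remains an equilibrium under $\mathbb G'$. By uniqueness, the two iterations are the same for both filtrations, and so are their limits.
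\end{proof}

\subsection{Entry and exit}
Let $\sigma\ge0$ be constant and $\E[e^\xi]=1$. A firm has productivity $Z_t:=\exp(\xi+\sigma W_t-\sigma^2t/2)$. While active, it earns $Z_tD(t,N_t)-\kappa_t$. The inverse demand $D>0$ is continuous in $N\in[0,1]$. Both $D$ and the cost $\kappa>0$ are $\mathbb G$-predictable, with $\sup_ND+\kappa\in L^1(\lambda)$.

In the \emph{exit game} the firm is active before $\tau$, and in the \emph{entry game} after $\tau$. The size of the industry is either the mass $N_t=\pr(\text{active at }t\,|\,\G)$ or the output $N_t=\E[Z_t\one_{\{\text{active at }t\}}\,|\,\G]$.

\begin{corollary}\label{cor:market}
In each of these four games, strong equilibria exist, and the equilibrium processes $N$ form a complete lattice. Its extremal elements are non-decreasing in $D$. If $D$ is non-increasing in $N$, the equilibrium is unique.
\end{corollary}

\begin{proof}
In the entry game, the firm equivalently maximizes the forgone loss $\kappa_t-Z_tD$, accumulated up to $\tau$. Write $\mu_t:=e^{-\sigma^2t/2}$. When $N$ is the mass, take
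\begin{align*}
\text{exit:}\quad&X=\xi+\sigma W,&&h=\mu_te^xD(t,q)-\kappa_t,&&(\gamma,\theta)=(1,1);\\
\text{entry:}\quad&X=-\xi-\sigma W,&&h=\kappa_t-\mu_te^{-x}D(t,1-q),&&(\gamma,\theta)=(-1,1).
\end{align*}
When $N$ is the output, pass to the measure with density $Z_t$ on each $\G\otimes\Hc_t$. Under it, $\xi$ has density $e^xf(x)$ and $\tilde W_t:=W_t-\sigma t$ is a Brownian motion. These are independent of each other and of $\G$. The set $\K$ is unchanged, the output becomes the mass, and the reward is divided by $Z_t$. We can then take
\begin{align*}
\text{exit:}\quad&X=\xi+\sigma\tilde W,&&h=D(t,q)-\kappa_t\mu_te^{-x},&&(\gamma,\theta)=(0,1);\\
\text{entry:}\quad&X=-\xi-\sigma\tilde W,&&h=\kappa_t\mu_te^x-D(t,1-q),&&(\gamma,\theta)=(0,0).
\end{align*}
In all four cases $\partial_x\hat h>0$. The function $\partial_x\hat h+\theta\hat h$ equals $\mu_tD$, $\kappa_t$, $D$ and $\kappa_t\mu_te^x$, respectively. So $h$ is admissible. Raising $D$ raises $p$ in the exit games, where $N=Q$. It lowers $p$ in the entry games, where $N=1-Q$. Now apply Theorem \ref{thm:main}.
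\end{proof}

When $N$ is the mass, the Lasry--Lions condition would require $\big(D(t,\nu(\R))-D(t,\nu'(\R))\big)\int e^x\,d(\nu-\nu')\le0$ for all distributions $\nu,\nu'$ of log-productivity among active firms. This fails for strictly decreasing $D$, since fewer firms can have a larger total productivity.

\subsection{The role of convexity}
By Theorem \ref{thm:main}, comparative statics hold for rewards $w(t)\psi(x)+p(t,q)$ with bounded $w>0$ and bounded $p$, when $\psi$ is convex with positive slope and exponential growth. The converse is also true.

\begin{theorem}\label{thm:sharp}
Let $\psi\in C^1(\R)$ be non-convex, with $\psi'>0$ and with $\psi,\psi'$ of at most exponential growth. Let $\G$ be trivial, $\sigma=1$ and $T=4$. There are a bounded function $w>0$ and bounded functions $p^1\ge p^2$, affine and non-increasing in $q$, with the following property. Each game $h^j=w(t)\psi(x)+p^j(t,q)$ has exactly one equilibrium, and $m^1\not\geq_pm^2$.
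\end{theorem}

\begin{proof}
\step{a} Choose $b_3<b_2$ with $\psi'(b_3)>\psi'(b_2)$, and any $b_1$. Consider the tree with one branch, with $\gamma=0$ and dates $t_1=1$, $t_2=2$, $t_3=2+\eta$, where $0<\eta<1$. Let $k=(\psi,\eta\psi,\psi)$ and $\pi:=-(B^0)^*Gk$. Then $r:=k+\pi$ satisfies $Gr=0$. Define $c$ and $H$ as in Proposition \ref{prop:Z}, and let $\phi$ be the vector of Lemma \ref{lem:disp} for $\alpha=0$ and $u=1$. Since $B^0_{32}=-A^0_{32}$,
\[
H_{12}=-c_2\phi_2+c_3\phi_3A^0_{32}.
\]
Here $c_3=\psi'(b_3)$ and $\phi_2>0$ do not depend on $\eta$. As $\eta\to0$, we have $A^0_{32}\to1$ and $c_2\to\psi'(b_2)$. The law in \eqref{eq:R} for $x=b_3$ concentrates at $b_2$, so $\phi_3\to\phi_2$. We can therefore fix $\eta$ with $H_{12}>0$.

Let $p^2_i(q):=\pi_i-L(q-S_i(b))$ and $p^1_i:=p^2_i+\delta\one_{i=2}$. For large $L$,
\[
\big((H+L)^{-1}\big)_{12}=-L^{-2}H_{12}+O(L^{-3})<0.
\]
The identity \eqref{eq:lin} did not use convexity. Put $b^2:=b$. For small $\delta>0$, the implicit function theorem and Lemma \ref{lem:sc}(i) give equilibrium thresholds $b^1$ for $p^1$ with $S_1(b^1)<S_1(b^2)$.

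\step{b} For $0<\varepsilon<\eta$, let $I_i:=(t_i,t_i+\varepsilon]$, and define $h^j$ by
\[
e^{-\rho t}h^j(t,x,q):=\varepsilon\psi(x)+\frac1\varepsilon\sum_{i=1}^3\one_{I_i}(t)\big(k_i(x)+p^j_i(q)\big).
\]
These rewards have the required form. Fix $j$. The functional
\[
s\mapsto\int\Big(w(t)\psi(X_t)s_t+\int_0^{Q^s_t}p^j(t,q)\,dq\Big)d\lambda
\]
is concave and continuous on $\K$, which is weakly compact in $L^2(\lambda)$. It has a maximizer $s$, and the first-order condition says that $s$ is an equilibrium. For any $s'\in\K$, add the inequalities $J(s',Q^s)-J(s,Q^s)\le0$ and $J(s,Q^{s'})-J(s',Q^{s'})\le\Reg(s',Q^{s'})$. This gives
\begin{equation}\label{eq:LL}
\frac L\varepsilon\sum_i\int_{I_i}|Q^s_t-Q^{s'}_t|^2dt\le\Reg(s',Q^{s'}).
\end{equation}
Any other equilibrium thus faces the same reward process as $s$, and equals $s$ by Lemma \ref{lem:br}(ii).

Now let $s'$ stop at the first $t_i$ with $X_{t_i}\le b^j_i$, and at $T$ if there is none. Put $r_i:=k_i+p^j_i(S_i(b^j))$. For any $s''\in\K$, the averages $\varepsilon^{-1}\int_{I_i}s''_t\,dt$ form a randomized stopping rule for the dates $t_i+\varepsilon$. Hence, uniformly in $s''$ as $\varepsilon\to0$,
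\[
J(s'',Q^{s'})\le\E\big[(F^r_1)^+(X_{1+\varepsilon})\big]+o(1)=\E\big[(F^r_1)^+(X_1)\big]+o(1)=J(s',Q^{s'})+o(1).
\]
By \eqref{eq:LL}, the average of $Q^s$ over $I_1$ tends to $S_1(b^j)$. For small $\varepsilon$, this average is smaller for $j=1$ than for $j=2$.
\end{proof}

\appendix
\section{Proofs of the auxiliary results}\label{app}

\subsection{Proof of Lemma \ref{lem:br}}
\step{a} Fix $Q\in\Q$ and $s,\tilde s\in\K$, and put $\varepsilon:=\Reg(s,Q)+\Reg(\tilde s,Q)$. Write $s(x)$ for the section of $s$ at $\xi=x$, and $\lambda'$ for the marginal of $\lambda$ in the remaining variables. Let $C:=\E[e^{-\gamma^+\xi}]$, $\nu(dx):=C^{-1}e^{-\gamma^+x}f(x)\,dx$ and $M:=X-\xi$. Then
\[
J(s,Q)=C\iint Y(x)s(x)\,\nu(dx)\,d\lambda',\qquad Y(x):=e^{\gamma^+M_t}\hat h(t,x+M_t,Q_t).
\]
With $\underline s:=s\wedge\tilde s$ and $\overline s:=s\vee\tilde s$, define two elements of $\K$ by
\begin{align*}
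s'(x)&:=\nu((x,\infty))\,\overline s(x)+\nu((-\infty,x))\,\underline s(x),\\
s''(x)&:=\int_{y>x}\overline s(x)\wedge\underline s(y)\,\nu(dy)+\int_{y<x}\underline s(x)\vee\overline s(y)\,\nu(dy).
\end{align*}
The regret is affine and non-negative on $\K$, and $s+\tilde s-s'\in\K$. So $\Reg(s',Q)\le\varepsilon$. With $\Delta(x,y):=(\overline s(x)-\underline s(y))^+$, we get
\begin{equation}\label{eq:swap}
\varepsilon\ge J(s'',Q)-J(s',Q)=C\int\!\!\iint_{x<y}\big(Y(y)-Y(x)\big)\Delta(x,y)\,\nu(dx)\nu(dy)\,d\lambda'.
\end{equation}
For $v\in[0,1]$, let $E_v:=\{x:\underline s(x)<v<\overline s(x)\}$. Since $\nu$ has no atoms,
\begin{equation}\label{eq:level}
\iint_{x<y}\Delta\,d\nu\,d\nu\ge\frac12\int_0^1\nu(E_v)^2dv\ge\frac12\Big(\int|s-\tilde s|\,d\nu\Big)^2.
\end{equation}
For $x<y$, condition (iii) and compactness of $[0,1]$ bound $Y(y)-Y(x)$ below by a positive function that does not depend on $Q$. Along the sequences in (i), \eqref{eq:swap} thus forces $\Delta\to0$ in measure on $\{x<y\}$. By \eqref{eq:level}, $s^n-\tilde s^n\to0$ in measure for $\nu\otimes\lambda'$, which is equivalent to $\lambda$. This proves (i).

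\step{b} The set $\K$ is convex and bounded. It is closed in $L^1(\lambda)$ and in $L^2(\lambda)$, as one sees by taking the upper limit of an a.e.\ convergent subsequence. It is therefore weakly compact in $L^2(\lambda)$. Since $\K$ is uniformly bounded and the reward is integrable, $J(\cdot,Q)$ is weakly continuous on $\K$. So it has a maximizer $s$, which is unique by (i).

Put $\tau_v:=\inf\{t:s_t<v\}\wedge T$. Then $s=\int_0^1\one_{t\le\tau_v}dv$ a.e. Hence almost every $\tau_v$ is optimal, and $s=\one_{t\le\tau_v}$ for any such $v$. \qed

\subsection{Proof of Lemma \ref{lem:approx}}
We describe the construction for one reward; it is carried out for both at once. Below, $a'$ is a sufficiently large constant.

\step{a} Choose a finite $T'\le T$ such that $1+\sup_q|h(t,X_t,q)|$ has small $\lambda$-integral over $\{t>T'\}$. For a grid with horizon $T'$, let $\Pi$ denote averaging over the cells with respect to $\lambda$. These grids are directed by refinement, and their cells generate the $\mathbb G$-predictable $\sigma$-algebra on $(0,T']\times\Omega^0$ up to null sets. Hence $\Pi Y\to Y$ in $L^1$ under refinement, for every integrable predictable $Y$ with values in a separable Banach space.

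This applies to $\sigma$, $Q^1$ and $Q^2$, which gives (ii). It applies to $p$, with values in $C([0,1])$. It also applies to $k$, with values in the space of $C^1$ functions $\varphi$ such that $e^{-(a+1)|x|}(|\varphi|+|\varphi'|)$ vanishes at infinity.

Let $\chi(x):=e^x+\int_0^xe^{-\theta y}dy$. This function maps onto $\R$, has positive derivative, and satisfies $\chi'+\theta\chi=(1+\theta)e^x+1$. Define
\[
\sigma^\sharp:=\Pi\sigma+\frac1n,\qquad h^\sharp:=\Pi h+\frac1n\,e^{\gamma^+x}\chi(x)\quad\text{for }t\in(t_1,T'],
\]
where the first formula is used on all of $(0,T']$. Averaging preserves conditions (iii) and (iv), monotonicity in $q$, and the order $\geq_*$. So $h^\sharp$ is a regular tree game, and the order is inherited.

On $(0,T']$, the conditional exponential moments of $X_t$ and $X^\sharp_t$ given $\G$ are bounded by constants. Also,
\[
\E\big[|X^\sharp_t-X_t|^2\,\big|\,\G\big]\le\int_0^{T'}|\sigma^\sharp-\sigma|^2dr+C2^{-n},
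\]
which is bounded and tends to zero in probability. The convergence of $\Pi k$ and $\Pi p$ shows that $\sup_q|h^\sharp-h|(t,X^\sharp_t,q)$ tends to zero in $L^1$ on $(0,T']$. Moreover,
\[
\sup_q|h(t,X^\sharp_t,q)-h(t,X_t,q)|\le CK_te^{a'(|X_t|+|X^\sharp_t|)}|X^\sharp_t-X_t|,
\]
and this tends to zero in $L^1$ by the conditional Cauchy--Schwarz inequality and dominated convergence. Finally, $\ell^\sharp(t,X^\sharp_t)\to\ell(t,X_t)$ in measure, because $\Pi k$ converges in the weighted $C^1$ norm and $\ell$ is continuous in $x$. Hence (i) holds for all sufficiently fine grids, with an error as small as we wish. We fix such a grid and the data $\sigma^\sharp,h^\sharp$.

\step{b} We now enlarge the $\sigma$-algebras $\A_i$, keeping the times and the data unchanged. The aim is that $\G_{t_i}$ should give almost no extra information about the next node. Fix $\eta>0$, let $N:=2^n$ and put $\mathcal C_{N-1}:=\A_{N-1}$.

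Given a finite $\mathcal C_{i+1}$, consider the vector of the probabilities $\pr(E\,|\,\G_{t_i})$, where $E$ runs over the atoms of $\mathcal C_{i+1}$. It takes values in a simplex, so it can be rounded to finitely many values with $\ell^1$-error at most $\eta$. Let $\mathcal C_i\subseteq\G_{t_i}$ be generated by $\A_i$ and the rounded vector. When all the $\mathcal C_i$ have been constructed, replace $\A_i$ by $\mathcal C_0\vee\dots\vee\mathcal C_i$. Then
\begin{equation}\label{eq:imm}
\sum_{v\text{ atom of }\A_{i+1}}\big|\pr(v\,|\,\G_{t_i})-\pr(v\,|\,\A_i)\big|\le2\eta\quad\text{a.s.}
\end{equation}

\step{c} Let $Q$ be constant on the new cells. For $1\le i<N$, let $r_i$ and $V_i$ be the reward and the value function of the tree problem, evaluated at the current node and state. Put $V_N:=0$. The Bellman equation gives
\[
r_i+\E[V_{i+1}\,|\,\A_i\otimes\Hc_{t_i}]\le V_i.
\]
The value functions are bounded by $Ce^{a'|x|}$, where $C$ depends on the data fixed in Step a but not on $\eta$ or $Q$. By \eqref{eq:imm}, replacing $\A_i$ with $\G_{t_i}$ changes the conditional expectation by at most $C'\eta$ in $L^1(\pr)$, with $C'$ again independent of $\eta$ and $Q$.

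Given $\tau\in\mathcal S$, let $\iota$ be the least $i\ge1$ with $t_i>\tau$, capped at $N$. Up to null sets, $\iota$ is a stopping time of $(\G_{t_i}\otimes\Hc_{t_i})_i$. Hence
\[
\E\sum_{1\le i<\iota}r_i\le\E[V_1]+NC'\eta,
\]
and $\E[V_1]$ is the tree payoff of the rule with thresholds $b(Q)$. The left-hand side differs from $J(\one_{t\le\tau},Q)$ by at most the first error in (i) plus
\[
\E\Big[\max_i\int_{t_i}^{t_{i+1}}e^{-\rho t}\sup_q|h(t,X_t,q)|\,dt\Big],
\]
which tends to zero with the mesh. The tree payoff of the threshold rule differs from its true payoff by at most the first error in (i). By Lemma \ref{lem:br}(ii), stopping times suffice to compute the regret. Choosing first the grid in Step a, and then $\eta$, proves (iii). \qed

\end{document}
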